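\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}

\title[Markov dependent columns beyond finite variance]{On the spectral distribution of large sample covariance matrices with Markov dependent columns beyond finite variance}
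\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{60B20, 60F15, 60G10, 60G70}
\keywords{random matrix, sample covariance matrix, Mar\v{c}enko--Pastur equation, Markov chains, strong mixing, heavy tails}

\begin{document}

\begin{abstract}
We describe the asymptotic spectral distribution of sample covariance matrices whose columns are independent copies of a stationary strongly mixing sequence, such as a function of an aperiodic positive Harris chain. The normalized entries only need to satisfy a centering condition and a logarithmic integrability condition, and the answer is given by a distributional fixed point equation. For jointly regularly varying sequences of index less than two, under the usual mixing and anticlustering conditions, we obtain a limit law. It solves a scalar equation of Mar\v{c}enko--Pastur type in which a stable random matrix replaces the population covariance. The proof is based on an interpolation of log-determinants.
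\end{abstract}

\maketitle

\section{Introduction}

The Mar\v{c}enko--Pastur theorem describes how the spectrum of a covariance matrix is distorted when it is estimated from a sample whose size is comparable to the dimension. It has been extended to observations with dependent coordinates, and to observations of infinite variance. This paper is concerned with observations that have both features.

Let $\X_n$ be an $m\times n$ matrix with independent, identically distributed columns, where $m=m(n)$ and $m/n\to y\in(0,\infty)$. The right normalization depends on the tails, so we include it in the entries and put
\begin{equation*}
\W_n=\X_n\X_n^T,\qquad \mu_n=\frac1m\sum_{j=1}^m\delta_{\lambda_j},
\end{equation*}
where $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $\W_n$. We ask for the behavior of $\mu_n$ as $n\to\infty$.

For independent entries of finite variance, and for linear transformations of them, the answer is due to Mar\v{c}enko and Pastur \cite{MP67} and Silverstein \cite{Sil95}. Friesen and L\"owe \cite{FL12} considered stationary columns, with Markov chains as the main example. They assumed moments of all orders and exponential bounds on the mixed moments. They proved that $\E\mu_n$ converges, and that the limit is the same as for Gaussian columns. Banna and Merlev\`ede \cite{BM15} treated functions of independent variables, and Merlev\`ede and Peligrad \cite{MeP16} obtained almost sure convergence for all centered regular stationary sequences of finite variance. A general reason for such results is the concentration of quadratic forms in one column, see Bai and Zhou \cite{BZ08} and Yaskov \cite{Yas15}; for a version with a random radius see \cite{Xie26}. Under concentration at the optimal rate, local laws \cite{FMPW26,MM26} and Tracy--Widom fluctuations at regular edges \cite{CL26,MFM26} are now known as well.

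When the tail index is less than two, quadratic forms do not concentrate. For independent entries, Belinschi, Dembo and Guionnet \cite{BDG09} found the limit of $\mu_n$, building on \cite{BAG08}. Related results for independent entries are in \cite{BCC11,BGGM14,Jun18}. Exchangeable coordinates are treated in \cite{BGCD12}, self-normalized vectors in \cite{DHY26}, and products with deterministic matrices can be studied through freeness over the diagonal \cite{ACDGM21}. For heavy-tailed time series, the results we know concern the largest eigenvalues, see for instance \cite{DPS14,BCHJ21}.

To our knowledge, none of these works gives the spectral distribution for general Markov dependent columns of infinite variance. Large values of such a chain arrive in clusters, and clusters from different columns overlap. We show that the concentration of quadratic forms can be replaced by a compound Poisson approximation (Theorem~\ref{general}). Up to centering and logarithmic integrability, this approximation holds for every stationary strongly mixing sequence, whatever the mixing rate. If, in addition, blocks of bounded length suffice for the approximation and the corners of $\W_n$ converge in law, then $\mu_n$ converges almost surely. The limit solves a scalar equation which depends on an index $\gamma\in(0,1]$ (Theorem~\ref{main}). The case $\gamma=1$ contains the theorem of \cite{FL12}, and independent entries with $\gamma<1$ give the law of \cite{BDG09}. The same equation yields an infinite variance version of Silverstein's theorem (Theorem~\ref{linear}).

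Our proof exchanges one column at a time, as in Lindeberg's method (cf.\ \cite{Yas15}). Two further ideas come from the theory of spin glasses: an interpolation whose error has a sign \cite{Gue03,FrL03}, and an adaptive choice of its parameters \cite{BaM19}. The use of Laplace transforms for heavy-tailed matrices goes back at least to \cite{BAG08}, see also \cite{BGGM14}.

Section~\ref{model} introduces the assumptions and states the theorems. We verify the assumptions for several classes of processes in Section~\ref{examples}, and prove the theorems in Section~\ref{proof}.

\section{The Model and the Main Results}
\label{model}

Let the columns $x_1,\ldots,x_n$ of $\X_n$ be independent copies of a random vector $x\in\R^m$, whose law may depend on $n$. We write $|\cdot|$ for the Euclidean norm, and $A\le B$ for symmetric matrices such that $B-A$ is positive semidefinite. A probability measure $\mu$ on $[0,\infty)$ will be described by
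\begin{equation*}
\psi_\mu(t):=\int\frac{\lambda}{\lambda+t}\,\mu(d\lambda),\qquad t>0.
\end{equation*}
Since $(1-\psi_\mu(t))/t$ is the Stieltjes transform at $-t$, the values of $\psi_\mu$ on any interval determine $\mu$.

For a finite measure $\Lambda$ on $\R^m$, a matrix $A\ge0$ and $L>0$, put
\begin{align*}
\phi_\Lambda(A)&:=\int\big(1-e^{-v^TAv}\big)\,\Lambda(dv),\\
\Delta_n(\Lambda,L)&:=\sup_{0\le A\le LI}\Big|\E e^{-x^TAx}-e^{-\phi_\Lambda(A)}\Big|.
\end{align*}
We assume that there are finite measures $\Lambda_n$ on $\R^m$ such that

\begin{enumerate}
\item[(B1)] we have
\begin{equation*}
\lim_{u\downarrow0}\ \limsup_{n\to\infty}\int\log(1+u|v|^2)\,\Lambda_n(dv)=0,
\end{equation*}
\item[(B2)] for every $L>0$, we have $\Delta_n(\Lambda_n,L)\to0$ as $n\to\infty$.
\end{enumerate}

Condition (B2) says that $x^TAx$ is approximately distributed like the sum of $v^TAv$ over a Poisson process of intensity $\Lambda_n$. Our main choice of $\Lambda_n$ comes from cutting the column into pieces. For $r\le m$, let $K=\lfloor m/r\rfloor$. For $l\le K$, let $x^{(l)}\in\R^m$ agree with $x$ on the block $\{(l-1)r+1,\ldots,lr\}$ and vanish elsewhere. The \emph{block measure} of $x$ is
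\begin{equation*}
\Lambda_{n,r}:=\sum_{l=1}^K\P\big(x^{(l)}\in\cdot\,\big).
\end{equation*}

Let $\rho$ be a probability measure on $[0,\infty]$, and let $(v_k,s_k)$ be the points of a Poisson process of intensity $n\Lambda_n\otimes\rho$. Functions of $s$ are extended to $s=\infty$ by continuity. Define
\begin{equation*}
\Q_\rho:=\sum_k\frac{v_kv_k^T}{1+s_k}.
\end{equation*}
For $t>0$, we consider the following equation for $\rho$:
\begin{equation}
\int e^{-us}\,\rho(ds)=\exp\Big(-\E\,\phi_{\Lambda_n}\big(u(\Q_\rho+tI)^{-1}\big)\Big)\qquad\text{for all }u>0.
\label{fix}
\end{equation}

\begin{theorem}
For every $n$ and $t>0$, equation \eqref{fix} has exactly one solution $\rho_{n,t}$. If (B1) and (B2) hold, then for every $t>0$, almost surely,
\begin{equation}
\psi_{\mu_n}(t)-\frac nm\int\frac{s}{1+s}\,\rho_{n,t}(ds)\longrightarrow0.
\label{equiv}
\end{equation}
In this case, $\mu_n$ converges weakly almost surely to a deterministic probability measure if and only if the integral in \eqref{equiv} converges for every $t>0$.
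\label{general}
\end{theorem}

For the block measure of a stationary column, $\Q_\rho$ is block diagonal with identically distributed blocks. Thus \eqref{fix} only involves $r\times r$ matrices. For geometrically mixing chains, $r$ of order $\log^2n$ will suffice.

We next take one fixed stationary sequence $\{a(i),i\in\Z\}$ and constants $b_n>0$, and let $x=b_n^{-1}(a(1),\ldots,a(m))^T$. We assume that

\begin{enumerate}
\item[(C1)] for each $r\in\N$, the upper left $r\times r$ corner of $\W_n$ converges in law to a possibly random matrix $\T_r$, and $\P(\T_1>0)>0$,
\item[(C2)] for every $L>0$, we have $\lim_{r\to\infty}\limsup_{n\to\infty}\Delta_n(\Lambda_{n,r},L)=0$.
\end{enumerate}

Condition (C1) concerns sums of i.i.d.\ matrices of fixed size. We show in Lemma~\ref{scaling} that it has two consequences. First, there is a $\gamma\in(0,1]$ such that $\T_1$ is distributed like a multiple of the one-sided stable variable $\sigma$ with
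\begin{equation*}
\E e^{-u\sigma}=e^{-u^\gamma},\qquad u\ge0.
\end{equation*}
Second, the expected empirical spectral distribution $\nu_r$ of $\T_r$ converges weakly to a probability measure $\nu$ as $r\to\infty$. For $s\ge0$, put
\begin{equation*}
\chi(s):=\E\frac{s\sigma}{1+s\sigma},\qquad c(s):=\Big(\E(1+s\sigma)^{-\gamma}\Big)^{1/\gamma}.
\end{equation*}

\begin{theorem}
Assume (C1) and (C2). Then, almost surely, $\mu_n$ converges weakly to a deterministic probability measure $\mu=\mu(\gamma,y,\nu)$. For each $t>0$, we have $\psi_\mu(t)=\chi(s)/y$, where $s\in[0,\infty)$ is the unique solution of
\begin{equation}
\chi(s)=y\int\frac{c(s)\lambda}{c(s)\lambda+t}\,\nu(d\lambda).
\label{scalar}
\end{equation}
\label{main}
\end{theorem}

The same law appears for linear images of independent entries, where no stationarity is needed.

\begin{theorem}
Let $\mathbf Z_n$ be an $m\times n$ matrix of independent copies of a variable $Z$ such that $\P(|Z|>\cdot\,)$ is regularly varying with index $-2\gamma\in(-2,0)$. Choose $b_n$ with $n\E(1-e^{-Z^2/b_n^2})\to1$. Let $\Gamma_m$ be deterministic $m\times m$ matrices of uniformly bounded operator norm, and put $\X_n=b_n^{-1}\Gamma_m\mathbf Z_n$. Suppose that the expected empirical spectral distribution of
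\begin{equation*}
\Gamma_m\diag(\sigma_1,\ldots,\sigma_m)\Gamma_m^T,
\end{equation*}
where the $\sigma_k$ are independent copies of $\sigma$, converges weakly to $\nu$. Then $\mu_n$ converges weakly to $\mu(\gamma,y,\nu)$ almost surely.
\label{linear}
\end{theorem}

\begin{remark}
If $\gamma=1$, then $\sigma=1$, $\chi(s)=s/(1+s)$ and $c(s)=1/(1+s)$. With $z=-t$ and $\underline m=1/(t(1+s))$, equation \eqref{scalar} becomes the Mar\v{c}enko--Pastur equation
\begin{equation*}
z=-\frac1{\underline m}+y\int\frac{\lambda}{1+\lambda\underline m}\,\nu(d\lambda).
\end{equation*}
For every $\gamma$, the dependence within the columns enters only through $\nu$. In other words, the limit for $m/n\to y$ is a universal function of the iterated limit in which first $n\to\infty$ and then $m\to\infty$.
\label{classical}
\end{remark}

\begin{remark}
For given $\gamma$ and $y$, the law $\mu$ determines $\nu$. Indeed, it determines the continuous function $s(t)=\chi^{-1}(y\psi_\mu(t))$, and the identity $\psi_\nu(t/c(s(t)))=\psi_\mu(t)$ then gives $\psi_\nu$ on a half-line. Moreover, Lemma~\ref{scaling} and Hadamard's inequality yield
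\begin{equation*}
\int\log(1+\lambda)\,\nu(d\lambda)=\inf_r\frac1r\E\log\det(I+\T_r)\le\E\log(1+\T_1),
\end{equation*}
with equality if and only if every $\T_r$ is almost surely diagonal. For $\gamma<1$, independent entries have $\nu=\nu_1$, see Section~\ref{iid}. Hence the limit in Theorem~\ref{main} agrees with the limit for independent entries with the same marginal law and the same $b_n$ exactly when all $\T_r$ are diagonal.
\label{injective}
\end{remark}

\section{Examples}
\label{examples}

We will repeatedly modify the column. For a random vector $z$, write $\|z\|^2=\E|z|^2$. Let $0\le A\le LI$, and replace $x$ by a vector $z$ defined on the same probability space, both in $\E e^{-x^TAx}$ and in $\phi_{\Lambda_{n,r}}(A)$. Then each of these quantities changes by at most
\begin{equation}
\min\Big\{\sum_{i=1}^m\P\big(x(i)\ne z(i)\big),\ L\|x-z\|\big(\|x\|+\|z\|\big)\Big\},
\label{perturb}
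\end{equation}
whatever the value of $r$. The first bound is immediate. The second follows from $|v^TAv-w^TAw|\le L|v-w|(|v|+|w|)$ and the Cauchy--Schwarz inequality.

\subsection{Stationary Processes with Finite Variance}

We first check that Theorem~\ref{main} contains the main theorem of \cite{FL12}. The limit obtained in this subsection is not new. Let $\{a(i)\}$ be centered with $0<\E a(0)^2<\infty$, and suppose that it has a spectral density $f$ on $[0,1]$. Take $b_n=\sqrt n$. By the law of large numbers, (C1) holds with $\gamma=1$ and the covariance matrices $\T_r=(t(i,i'))_{i,i'\le r}$. Suppose further that
\begin{equation}
\sup_{0\le A\le I}\P\Big(\Big|x^TAx-\frac1n\tr(A\T_m)\Big|>\eps\Big)\to0\qquad\text{for all }\eps>0.
\label{conc}
\end{equation}

Let $\T_{m,r}$ be the $m\times m$ matrix with $K$ diagonal blocks $\T_r$ and zeros elsewhere. For fixed $r$, dominated convergence and the bound $0\le q-1+e^{-q}\le\min(q,q^2)$ give $\phi_{\Lambda_{n,r}}(A)=\frac1n\tr(A\T_{m,r})+o(1)$, uniformly in $0\le A\le LI$. So (C2) follows once the trace norm satisfies
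\begin{equation*}
\lim_{r\to\infty}\limsup_{m\to\infty}\frac1m\|\T_m-\T_{m,r}\|_1=0.
\end{equation*}
If $f$ is a trigonometric polynomial, this holds because the difference has $O(m/r+r)$ nonzero entries, all of them bounded. The general case follows by approximation in $L^1$, since both matrices are linear in $f$ and have trace norm at most $m\|f\|_{L^1}$.

Now assume conditions (A1) and (A2) of \cite{FL12}, for $k\le2$ only. They imply that the process is centered and that $|t(i,i')|\le C\theta^{|i-i'|}$ for some $\theta\in(0,1)$. For $i_1\le\ldots\le i_4$, they also give
\begin{align*}
|\E[a(i_1)\cdots a(i_4)]|&\le C\theta^{i_2-i_1+i_4-i_3},\\
|\E[a(i_1)\cdots a(i_4)]-t(i_1,i_2)t(i_3,i_4)|&\le C\theta^{i_3-i_2}.
\end{align*}
The joint cumulant of $a(i_1),\ldots,a(i_4)$ therefore obeys both bounds, and is at most $C\theta^{(i_4-i_1)/2}$ in absolute value. Summing over the indices, we get for $0\le A\le I$
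\begin{equation*}
\Var(x^TAx)\le n^{-2}\big(2\tr(\T_m^2)+Cm\big)=O(1/n).
\end{equation*}
Thus \eqref{conc} holds. By Remark~\ref{classical} and \cite{Sil95}, the limit is that of Gaussian columns, which is the law found in \cite{FL12}. By \cite[Proposition 2.3]{Yas15}, condition \eqref{conc} also holds under the mixingale conditions used in \cite{MeP16}.

\subsection{Strongly Mixing Processes}

Let $x=(\xi_n(1),\ldots,\xi_n(m))^T$, where $\{\xi_n(i),i\in\Z\}$ is stationary for each $n$. Let $\alpha_n(\ell)$ be the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over events $E$ determined by $\{\xi_n(i),i\le0\}$ and $E'$ determined by $\{\xi_n(i),i>\ell\}$. On the marginal law we impose
\begin{gather}
\lim_{u\downarrow0}\limsup_{n\to\infty}\,n\E\log(1+u\xi_n(0)^2)=0,
\label{logint}\\
\sqrt n\,\E\big[\xi_n(0)\ind_{\{|\xi_n(0)|\le1\}}\big]\to0.
\label{center}
\end{gather}
Note that \eqref{logint} implies
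\begin{equation}
n\E\min(\xi_n(0)^2,1)=O(1),\qquad\lim_{M\to\infty}\limsup_{n\to\infty}n\P(|\xi_n(0)|>M)=0.
\label{tight}
\end{equation}
If $\xi_n(i)=a(i)/b_n$ and \eqref{logint} holds, then \eqref{center} is automatic unless $a(0)$ has finite variance and nonzero mean. In the centered case of finite positive variance, this is because \eqref{tight} forces $\sqrt n=O(b_n)$. For infinite variance, it follows from \eqref{tight} and
\begin{equation*}
\E|a(0)|\ind_{\{|a(0)|\le b_n\}}\le M+\Big(\P(|a(0)|>M)\,\E a(0)^2\ind_{\{|a(0)|\le b_n\}}\Big)^{1/2},
\end{equation*}
where $M$ is arbitrary and the truncated second moment tends to infinity.

\begin{proposition}
Assume \eqref{logint} and \eqref{center}, and let $r_n\ge1$, $\ell_n\ge0$ be integers with
\begin{equation}
\frac{r_n}n\to0,\qquad\frac{\ell_n}{r_n}\to0,\qquad\frac n{r_n}\alpha_n(\ell_n)\to0.
\label{mix}
\end{equation}
Then (B1) and (B2) hold for $\Lambda_n=\Lambda_{n,r_n}$.
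\label{mixing}
\end{proposition}

A suitable $r_n$ exists whenever $\alpha_n(\ell_n)\to0$ for some $1\le\ell_n=o(n)$: take $r_n=\lceil n\max(\ell_n/n,\alpha_n(\ell_n))^{1/2}\rceil$. In particular, it exists for every fixed strongly mixing sequence.

\begin{proof}
Condition (B1) follows from \eqref{logint} and the subadditivity of $q\mapsto\log(1+q)$. To prove (B2), fix $M\ge1$ and put $x'(i)=\xi_n(i)\ind_{\{|\xi_n(i)|\le M\}}$. By \eqref{center} and \eqref{tight}, we have $\E x'(i)^2\le C_M/n$ and $\E x'(i)=o(n^{-1/2})$. Let $z(i)=x'(i)-\E x'(i)$ if $i$ is among the first $r_n-\ell_n$ indices of one of the $K$ blocks, and $z(i)=0$ otherwise. Then
\begin{equation*}
\|x'-z\|^2\le o(1)+(K\ell_n+r_n)C_M/n\to0.
\end{equation*}
As $M$ is arbitrary, \eqref{perturb} and \eqref{tight} show that it suffices to prove (B2) for $z$ and its block measure.

Let $0\le A\le LI$, and let $g$ be an independent centered Gaussian vector with covariance $2A$. Then $\E e^{-z^TAz}=\E e^{\mathrm ig^Tz}$. For each fixed value of $g$, the inequality of Volkonskii and Rozanov \cite{VR59} states that
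\begin{equation*}
\Big|\E\prod_{l=1}^Ke^{\mathrm ig^Tz^{(l)}}-\prod_{l=1}^K\E e^{\mathrm ig^Tz^{(l)}}\Big|\le16K\alpha_n(\ell_n).
\end{equation*}
Hence we may assume that the blocks $z^{(l)}$ are independent. They are centered, and the covariance matrix $V$ of $z$ is then block diagonal. Consequently,
\begin{equation*}
\E\Big(\sum_{l\ne l'}(z^{(l)})^TAz^{(l')}\Big)^2\le2\tr(AVAV)\le2L^2\tr(V^2)\le2L^2K\Big(\frac{C_Mr_n}n\Big)^2\to0.
\end{equation*}
It follows that $\E e^{-z^TAz}=\prod_l(1-p_l)+o(1)$, where
\begin{equation*}
p_l:=\E\big(1-e^{-(z^{(l)})^TAz^{(l)}}\big)\le LC_Mr_n/n.
\end{equation*}
Finally, $|\prod_l(1-p_l)-e^{-\sum_lp_l}|\le\sum_lp_l^2\to0$. All bounds are uniform in $A$.
\end{proof}

\subsection{Independent Random Variables}
\label{iid}

Let the $a(i)$ be independent copies of the variable $Z$ in Theorem~\ref{linear}, with $b_n$ as chosen there. The diagonal entries of $\W_n$ converge in law to independent copies of $\sigma$. Since $b_n^2=n^{1/\gamma+o(1)}$, we have for $p=\min(1,3\gamma/2)$
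\begin{equation*}
\E|\W_n(1,2)|^p\le nb_n^{-2p}\big(\E|Z|^p\big)^2\to0.
\end{equation*}
So (C1) holds with $\T_r=\diag(\sigma_1,\ldots,\sigma_r)$. Lemma~\ref{scaling} gives \eqref{logint}, and Proposition~\ref{mixing} applies with $\ell_n=0$ and any constant $r_n=r$. This proves (C2). Here $\nu$ is the law of $\sigma$, and $\mu(\gamma,y,\nu)$ is, up to scaling, the law of \cite{BDG09}.

\subsection{Regularly Varying Processes}

Let $\{a(i)\}$ be \emph{jointly regularly varying} with index $2\gamma\in(0,2)$. This means that, with $n\P(|a(0)|>b_n)\to1$ and $\xi_n(i)=a(i)/b_n$, the measures $n\P((\xi_n(1),\ldots,\xi_n(r))\in\cdot\,)$ converge, on continuity sets bounded away from the origin, to a measure $\kappa_r$ which is homogeneous of degree $-2\gamma$. Karamata's theorem \cite{BGT87} gives
\begin{equation}
\lim_{n\to\infty}n\E\,\xi_n(0)^2\ind_{\{|\xi_n(0)|\le\eps\}}=\frac{\gamma}{1-\gamma}\,\eps^{2-2\gamma}.
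\label{small}
\end{equation}
Thus small vectors contribute little to a corner of $\W_n$, and (C1) holds with $\T_r=\sum vv^T$, the sum being over a Poisson process of intensity $\kappa_r$. We use the anticlustering condition of Davis and Hsing \cite{DH95}: for every $\eps>0$,
\begin{equation}
\lim_{k\to\infty}\limsup_{n\to\infty}\,n\P\Big(|\xi_n(0)|>\eps,\ \max_{k<|i|\le r_n}|\xi_n(i)|>\eps\Big)=0.
\label{ac}
\end{equation}

\begin{proposition}
Let $\{a(i)\}$ be stationary and jointly regularly varying with index $2\gamma\in(0,2)$. If \eqref{mix} and \eqref{ac} hold for the same sequence $r_n\to\infty$, then (C1) and (C2) hold.
\label{regvar}
\end{proposition}

\begin{proof}
We have seen (C1), and Lemma~\ref{scaling} gives \eqref{logint}. The variance is infinite, so \eqref{center} holds too. By Proposition~\ref{mixing}, it remains to show that
\begin{equation*}
\lim_{r\to\infty}\limsup_{n\to\infty}\sup_{0\le A\le LI}\big|\phi_{\Lambda_{n,r_n}}(A)-\phi_{\Lambda_{n,r}}(A)\big|=0.
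\end{equation*}
By \eqref{perturb}, \eqref{tight} and \eqref{small}, it suffices to do so for the vector with coordinates $z(i)=\xi_n(i)\ind_{\{\eps<|\xi_n(i)|\le M\}}$, and to let $\eps\to0$ and then $M\to\infty$ afterwards.

Fix $k$ and $r$, and let $r_n\ge r$. Call an index $i$ with $z(i)\ne0$ \emph{good} if the interval $[i-k,i+k]$ lies in one block of length $r$ and in one block of length $r_n$, and if $z(i')=0$ for $k<|i'-i|\le r_n$. Call it \emph{bad} otherwise. The short and the long block containing a good index carry the same nonzero vector. This matches the short and the long blocks that contain a good index bijectively, and their contributions cancel. Every other block with a nonzero vector contains a bad index and contributes at most $1$. The difference to be estimated is therefore at most the expected number of bad indices, which is bounded by
\begin{equation*}
m\P(|\xi_n(0)|>\eps)\Big(\frac{2k}r+o(1)\Big)+m\P\Big(|\xi_n(0)|>\eps,\ \max_{k<|i|\le r_n}|\xi_n(i)|>\eps\Big).
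\end{equation*}
Now let $n$, $r$ and $k$ tend to infinity in this order.
\end{proof}

\subsection{Markov Chains}

Let $\{Y_i\}$ be a stationary aperiodic positive Harris chain on a general state space, and let $a(i)=g(Y_i)$ for a measurable function $g$. Such a sequence is strongly mixing \cite{Bra05}. Hence Theorem~\ref{general} applies as soon as \eqref{logint} and \eqref{center} hold. The chain may also vary with $n$. For instance, let $\xi_n(i)$ be the chain on $\{0,1\}$ which moves from $0$ to $1$ with probability $1/n$ and back with probability $1/2$. Then Proposition~\ref{mixing} applies, and $\X_n$ is a sparse matrix whose nonzero entries come in runs.

To apply Theorem~\ref{main}, suppose that $\{a(i)\}$ is jointly regularly varying with index $2\gamma\in(0,2)$ and that its mixing coefficients decay geometrically. Suppose also that for some $p\in(0,2\gamma)$ and $\theta\in(0,1)$,
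\begin{equation}
\E\big[|a(i)|^p\,\big|\,Y_0\big]\le C\big(\theta^i|a(0)|^p+1\big),\qquad i\in\N.
\label{drift}
\end{equation}
Then \eqref{mix} holds for $r_n=\lceil\log^2n\rceil$ and $\ell_n=\lceil\log^{3/2}n\rceil$. Drift conditions like \eqref{drift} are a standard way to control extremal clusters, cf.\ \cite{MW14}. Indeed, Markov's inequality and Karamata's theorem give, for large $w$,
\begin{equation*}
\P(|a(0)|>w,\ |a(i)|>w)\le C\big(\theta^{|i|}+w^{-p}\big)\P(|a(0)|>w),
\end{equation*}
where negative $i$ are covered by stationarity. The quantity in \eqref{ac} is thus at most $C_\eps(\theta^k+r_nb_n^{-p})$. By Proposition~\ref{regvar}, $\mu_n$ converges to $\mu(\gamma,y,\nu)$.

Concrete examples are the stationary solutions of
\begin{equation*}
a(i)=U_i\,a(i-1)+Z_i,
\end{equation*}
where $\{U_i\}$ and $\{Z_i\}$ are independent i.i.d.\ sequences, in the following two cases:
\begin{enumerate}
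\item $U_i=\vartheta\in(-1,1)$ is constant and $Z_i$ is symmetric $2\gamma$-stable;
\item $U_i$ is nondegenerate lognormal with $\E U_i^{2\gamma}=1$, and $Z_i$ is standard normal.
\end{enumerate}
Joint regular variation holds by stability in the first case, and by the Kesten--Goldie theorem in the second, see \cite{BDM16}. For $0<p<\min(1,2\gamma)$ we have $\E|U_i|^p<1$, which gives \eqref{drift} with $Y_i=a(i)$. The density of $Z_i$ is positive and continuous, so compact sets are small and the chain is geometrically ergodic \cite[Theorem 15.0.1]{MT09}. In the first case, up to a constant factor,
\begin{equation*}
\T_r(i,i')=\sum_{k\le\min(i,i')}\vartheta^{\,i+i'-2k}\sigma_k.
\end{equation*}
Putting $\sigma_k=1$ gives the covariance of the Gaussian Markov process. By Remark~\ref{injective}, the limit differs from the one for independent entries with the same marginal law whenever $\vartheta\ne0$.

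\section{Proof of Theorems \ref{general}, \ref{main} and \ref{linear}}
\label{proof}

The idea is to replace each term $x_jx_j^T$ of $\W_n$ by a weighted Poisson sum of matrices $vv^T$, and to follow the expected log-determinant. This leads to a variational problem whose minimizer is $\rho_{n,t}$. We write $\Lambda=\Lambda_n$ and $\phi=\phi_{\Lambda_n}$, and fix $t>0$. Constants may depend on $t$.

We use two standard matrix facts. For $P,P'\ge0$,
\begin{equation}
0\le\log\det(I+P+P')-\log\det(I+P)\le\log\det(I+P').
\label{subadd}
\end{equation}
If $B\ge tI$ and $Y=\sum_kz_kz_k^T$, then $B+Y\ge tI+z_kz_k^T$ for each $k$, so that
\begin{equation}
\tr\big(Y(B+Y)^{-1}\big)\le\sum_k\frac{|z_k|^2}{t+|z_k|^2}.
\label{trace}
\end{equation}
We also use Mecke's formula \cite[Theorem 4.1]{LP17}: a Poisson process $\Pi$ of intensity $\pi$ satisfies $\E\sum_{p\in\Pi}f(p,\Pi)=\int\E f(p,\Pi+\delta_p)\,\pi(dp)$ for $f\ge0$.

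\subsection{The fixed point equation}

Put $G_\rho=(\Q_\rho+tI)^{-1}$.

\begin{lemma}
Equation \eqref{fix} has exactly one solution $\rho$, and this solution satisfies
\begin{equation}
\int\frac s{1+s}\,\rho(ds)=\frac1n\E\tr(\Q_\rho G_\rho).
\label{balance}
\end{equation}
\label{unique}
\end{lemma}

\begin{proof}
Let $\pi_\rho$ be the image of $\Lambda\otimes\P$ under $v^TG_\rho v$, and let $\mathcal T\rho$ be the law of the sum of the points of a Poisson process of intensity $\pi_\rho$. Then \eqref{fix} reads $\rho=\mathcal T\rho$. For any solution, Mecke's formula gives
\begin{equation*}
\int\frac s{1+s}\,\rho(ds)=\iint\frac q{1+s+q}\,\pi_\rho(dq)\,\rho(ds).
\end{equation*}
Applied to the points $(v_k,s_k)$ and combined with the Sherman--Morrison identity, it also gives
\begin{equation*}
\E\tr(\Q_\rho G_\rho)=\E\sum_k\frac{v_k^TG_\rho v_k}{1+s_k}=n\iint\frac q{1+s+q}\,\pi_\rho(dq)\,\rho(ds).
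\end{equation*}
Hence every solution satisfies \eqref{balance}.

Uniqueness follows by combining \eqref{balance} with monotonicity, as is done for cavity equations on trees in \cite{Sal13}. Generate the $s_k$ from uniform variables by the quantile function of $\rho$. If $\rho\le\rho'$ in the stochastic order, then $\Q_\rho\ge\Q_{\rho'}$. Thus $G_\rho\le G_{\rho'}$ and $\mathcal T\rho\le\mathcal T\rho'$. The iterates $\mathcal T^k\delta_0$ therefore increase to a limit $\rho_-$, which solves \eqref{fix} by dominated convergence. Any solution $\rho$ dominates all iterates, and hence $\rho_-$. The right-hand side of \eqref{balance} is nonincreasing in $\rho$, while the left-hand side is strictly increasing. So $\rho=\rho_-$.
\end{proof}

\subsection{A variational problem}

From now on, until the end of Section~\ref{exchange}, we assume (B1) and (B2) and take $n$ large. By (B1),
\begin{equation}
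\int\log(1+|v|^2)\,\Lambda(dv)\le C,\qquad\int\min(|v|^2,1)\,\Lambda(dv)\le C.
\label{bounded}
\end{equation}
Let $\omega(du)=u^{-1}e^{-u}du$ on $(0,\infty)$. For $q\ge0$ and $s\in[0,\infty]$, Frullani's integral gives
\begin{equation}
\log\Big(1+\frac q{1+s}\Big)=\int e^{-us}(1-e^{-uq})\,\omega(du).
\label{frullani}
\end{equation}
The function $h(w)=1-w+w\log w$ is nonnegative and convex on $[0,1]$. For $\varphi\ge0$,
\begin{equation}
1-e^{-\varphi}\le w\varphi+h(w),\quad\text{with equality if and only if }w=e^{-\varphi}.
\label{legendre}
\end{equation}
Write $w_\rho(u)=\int e^{-us}\rho(ds)$, and define
\begin{equation*}
F_t(\rho):=\E\log\det(I+\Q_\rho/t),\qquad J(\rho):=\int h(w_\rho)\,d\omega.
\end{equation*}

\begin{lemma}
The functional $F_t+nJ$ attains its minimum at $\rho_{n,t}$, and the minimum is finite.
\label{minimizer}
\end{lemma}

\begin{proof}
Condition on the number of Poisson points, whose law $(p_k)$ does not depend on $\rho$. This gives $F_t(\rho)=\sum_kp_k\int f_k\,d\rho^{\otimes k}$. By \eqref{subadd} and \eqref{bounded}, the functions $f_k$ are symmetric and continuous on $[0,\infty]^k$, with $0\le f_k\le C_nk$. So $F_t$ is continuous on the compact set of probability measures on $[0,\infty]$. By Fatou's lemma, $J$ is lower semicontinuous, and $J(\delta_0)=0$. Hence a minimizer $\rho$ exists, and $J(\rho)<\infty$.

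Put $\varphi(u)=\E\phi(uG_\rho)$, which is $\omega$-integrable by \eqref{bounded} and \eqref{frullani}. Let $\rho'=\mathcal T\rho$, so that $w_{\rho'}=e^{-\varphi}$, and let $\rho_\eps=(1-\eps)\rho+\eps\rho'$. Differentiating the series term by term, we obtain
\begin{align*}
\frac d{d\eps}F_t(\rho_\eps)\Big|_{\eps=0}&=n\iint\E\log\Big(1+\frac{v^TG_\rho v}{1+s}\Big)\Lambda(dv)\,(\rho'-\rho)(ds)\\
&=n\int(w_{\rho'}-w_\rho)\varphi\,d\omega.
\end{align*}
By convexity, $J(\rho_\eps)-J(\rho)\le\eps(J(\rho')-J(\rho))$. Minimality of $\rho$ thus implies
\begin{equation*}
\int\big(w_\rho\varphi+h(w_\rho)\big)\,d\omega\le\int\big(w_{\rho'}\varphi+h(w_{\rho'})\big)\,d\omega=\int(1-e^{-\varphi})\,d\omega.
\end{equation*}
By \eqref{legendre} and continuity, $w_\rho=e^{-\varphi}$. This is \eqref{fix}.
\end{proof}

\subsection{Truncation and regularization}
\label{reduction}

Let $\delta_n=\Delta_n(\Lambda,1)+1/n$. For $u\le1$,
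\begin{equation}
1-\E e^{-u|x|^2}\le\phi(uI)+\delta_n\le\int\log(1+u|v|^2)\,\Lambda(dv)+\delta_n.
\label{normtight}
\end{equation}
Hence $|x|$ is bounded in probability. By \eqref{trace}, $\E\psi_{\mu_n}(t)\le\frac nm\E\frac{|x|^2}{t+|x|^2}$, so the sequence $\E\mu_n$ is tight.

By interlacing, changing one column changes $m\psi_{\mu_n}(t)$ by at most $1$. The bounded differences inequality and the Borel--Cantelli lemma yield
\begin{equation}
\psi_{\mu_n}(t)-\E\psi_{\mu_n}(t)\to0\qquad\text{almost surely}.
\label{as}
\end{equation}
It remains to study the expectation. For this we may replace $x$ by $0$ on the event $|x|^2>\delta_n^{-1/2}$. This event has probability $o(1)$, so (B2) is preserved and $\E\psi_{\mu_n}(t)$ changes by $o(1)$. Inequality \eqref{normtight} stays true. Splitting the integral at $\delta_n$, we now get for fixed $\delta\le1$
\begin{equation*}
\int_0^\delta\big(1-\E e^{-u|x|^2}\big)\frac{du}u\le\delta_n^{1/2}+\delta_n\log\frac1{\delta_n}+\int_0^\delta\phi(uI)\frac{du}u.
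\end{equation*}
By \eqref{frullani}, the last integral is at most $e\int\log(1+\delta|v|^2)\Lambda(dv)$. Also, $\phi(uI)\le C(1+u)$ by \eqref{bounded}. Therefore (B1) implies
\begin{equation}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\int_{(0,\infty)\setminus[\delta,1/\delta]}\Big(1-\E e^{-u|x|^2/t}+\phi(uI/t)\Big)\,\omega(du)=0.
\label{ui}
\end{equation}

Next, let $\hat\Lambda$ be the restriction of $\Lambda$ to $\{|v|^2\le n^{1/8}\}$. For fixed $u>0$ and large $q$, we have $\log(1+q/t)\le2\log(1+uq)$. So (B1) gives
\begin{equation}
\eps_n:=\int\log(1+|v|^2/t)\,(\Lambda-\hat\Lambda)(dv)\to0.
\label{epsn}
\end{equation}
In particular, the total mass of $\Lambda-\hat\Lambda$ tends to zero. Put
\begin{equation*}
\Sigma:=\int vv^T\,\hat\Lambda(dv),\qquad B_0:=tI+n^{3/4}\Sigma.
\end{equation*}
By \eqref{bounded}, $\tr\Sigma\le Cn^{1/8}$. Thus \eqref{subadd} shows that for all $P\ge0$,
\begin{equation}
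0\le\log\det(B_0+P)-\log\det(tI+P)\le Cn^{7/8}.
\label{ridge}
\end{equation}
Working with $B_0$ instead of $tI$ costs only $o(n)$, and it makes the resolvents small in the directions where $\Sigma$ is large.

\subsection{The contribution of a single column}

Let $D_\rho$ be defined like $\Q_\rho$, but with intensity $\Lambda\otimes\rho$ in place of $n\Lambda\otimes\rho$.

\begin{lemma}
Uniformly in $\rho$ and in deterministic matrices $G$ with $0<G\le B_0^{-1}$,
\begin{align}
\E\log(1+x^TGx)&=\int\big(1-e^{-\phi(uG)}\big)\,\omega(du)+o(1),
\label{one}\\
\E\log\det(I+GD_\rho)&=\int w_\rho(u)\phi(uG)\,\omega(du)+o(1).
\label{two}
\end{align}
\label{column}
\end{lemma}

\begin{proof}
By \eqref{frullani}, the left-hand side of \eqref{one} is $\int(1-\E e^{-ux^TGx})\,\omega(du)$. Since $G\le I/t$, we can apply (B2) for $u\in[\delta,1/\delta]$ and \eqref{ui} for the remaining $u$. This proves \eqref{one}.

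For \eqref{two}, put $z_k=(1+s_k)^{-1/2}G^{1/2}v_k$. Then $\det(I+GD_\rho)=\det(I+\sum_kz_kz_k^T)$, and \eqref{frullani} gives
\begin{equation*}
\E\sum_k\log(1+|z_k|^2)=\int w_\rho(u)\phi(uG)\,\omega(du).
\end{equation*}
The upper bound in \eqref{two} thus follows from \eqref{subadd}.

For the lower bound, discard the points with $|v_k|^2>n^{1/8}$. This can only decrease the determinant, and it decreases the last expectation by at most $\eps_n$. Enumerate the remaining points in any order and put $R_k=(I+\sum_{l<k}z_lz_l^T)^{-1}$. Since $R_k\ge I-\sum_{l<k}z_lz_l^T$, and $q\mapsto\log(1+q)$ is $1$-Lipschitz on $[0,\infty)$,
\begin{align*}
\log\det\Big(I+\sum_kz_kz_k^T\Big)&=\sum_k\log(1+z_k^TR_kz_k)\\
&\ge\sum_k\log(1+|z_k|^2)-\sum_{l\ne k}(z_l^Tz_k)^2.
\end{align*}
By two applications of Mecke's formula, the last sum has expectation at most $\tr(G\Sigma G\Sigma)$. This is at most $mn^{-3/2}$, because $G^{1/2}\Sigma G^{1/2}\le n^{-3/4}I$.
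\end{proof}

\begin{lemma}
Let $Y_1,\ldots,Y_{n-1}$ be independent, each distributed like $xx^T$ or like $D_{\rho_i}$ for some $\rho_i$, and let $G=(B_0+\sum_iY_i)^{-1}$. Then, uniformly in these choices,
\begin{equation*}
\int\E\big|\phi(uG)-\E\phi(uG)\big|\,\omega(du)\to0.
\end{equation*}
\label{selfavg}
\end{lemma}

\begin{proof}
By \eqref{ui}, it suffices to consider $u\in[\delta,1/\delta]$. By \eqref{epsn}, we may then replace $\phi$ by $\hat\phi:=\phi_{\hat\Lambda}$. Let $B_i=G^{-1}-Y_i$. We have $B_i^{-1}\ge G$ and $n^{3/4}\Sigma\le B_i$, so that
\begin{align*}
0\le\hat\phi(uB_i^{-1})-\hat\phi(uG)&\le u\tr\big(\Sigma(B_i^{-1}-G)\big)\\
&\le un^{-3/4}\tr\big(B_i(B_i^{-1}-G)\big)=un^{-3/4}\tr(Y_iG).
\end{align*}
Now apply \eqref{trace}. If $Y_i$ is a copy of $xx^T$, then $\tr(Y_iG)\le1$. Otherwise, $\tr(Y_iG)\le\sum_k|v_k|^2/(t+|v_k|^2)$. By \eqref{bounded}, this Poisson sum has bounded mean and variance. As $B_i$ does not depend on $Y_i$, the Efron--Stein inequality yields
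\begin{equation*}
\Var\hat\phi(uG)\le\sum_i\E\big(\hat\phi(uB_i^{-1})-\hat\phi(uG)\big)^2\le Cu^2n^{-1/2}.\qedhere
\end{equation*}
\end{proof}

\subsection{The exchange of the columns}
\label{exchange}

\begin{lemma}
With the truncated columns of Section~\ref{reduction}, for every $t>0$,
\begin{equation*}
\E\log\det(I+\W_n/t)=\min_\rho\big(F_t(\rho)+nJ(\rho)\big)+o(n).
\end{equation*}
\label{variational}
\end{lemma}

\begin{proof}
Take any probability measures $\rho_1,\ldots,\rho_n$ on $[0,\infty]$, with average $\bar\rho$. Let $D_1,\ldots,D_n$ be independent of each other and of $\X_n$, with $D_j$ distributed like $D_{\rho_j}$. By superposition of Poisson processes, $\sum_jD_j$ is distributed like $\Q_{\bar\rho}$. Define
\begin{equation*}
G_j:=\Big(B_0+\sum_{i<j}D_i+\sum_{i>j}x_ix_i^T\Big)^{-1},\qquad\varphi_j(u):=\E\phi(uG_j).
\end{equation*}
A telescoping sum gives
\begin{multline*}
\log\det(B_0+\W_n)-\log\det\Big(B_0+\sum_jD_j\Big)\\
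=\sum_{j=1}^n\Big(\log(1+x_j^TG_jx_j)-\log\det(I+G_jD_j)\Big).
\end{multline*}
The matrix $G_j$ is independent of $x_j$ and $D_j$. We apply Lemma~\ref{column} conditionally on $G_j$, then Lemma~\ref{selfavg}, and finally \eqref{ridge}. The result is
\begin{equation}
\E\log\det(I+\W_n/t)=F_t(\bar\rho)+\sum_{j=1}^n\int\big(1-e^{-\varphi_j}-w_{\rho_j}\varphi_j\big)\,d\omega+o(n),
\label{sumrule}
\end{equation}
uniformly in $\rho_1,\ldots,\rho_n$.

First take $\rho_j=\rho_{n,t}$ for all $j$. By \eqref{legendre}, the sum in \eqref{sumrule} is at most $nJ(\rho_{n,t})$. With Lemma~\ref{minimizer}, this gives the upper bound.

For the lower bound, note that $\varphi_j$ depends only on $\rho_1,\ldots,\rho_{j-1}$, and that $e^{-\varphi_j}$ is the Laplace transform of a compound Poisson law. We can therefore choose the measures successively so that $w_{\rho_j}=e^{-\varphi_j}$. Then equality holds in \eqref{legendre}, and the sum in \eqref{sumrule} equals $\sum_jJ(\rho_j)$. By convexity, this is at least $nJ(\bar\rho)$.
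\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
The first assertion is Lemma~\ref{unique}. Keep $\rho=\rho_{n,t}$ fixed, and put for $\tau>0$
\begin{equation*}
g_n(\tau):=\frac1m\Big(F_\tau(\rho)+nJ(\rho)-\E\log\det(I+\W_n/\tau)\Big).
\end{equation*}
By Lemmas~\ref{minimizer} and \ref{variational}, $g_n(t)\to0$, and $\liminf_ng_n(\tau)\ge0$ for every $\tau$. The second derivative of $\tau\mapsto\log(1+\lambda/\tau)$ lies in $[0,\tau^{-2}]$, so $|g_n''(\tau)|\le\tau^{-2}$. Taylor's formula at $\tau=t\pm\delta$ now gives $\limsup_n|g_n'(t)|\le C\delta$ for all small $\delta$. Hence
\begin{equation*}
t\,g_n'(t)=\E\psi_{\mu_n}(t)-\frac1m\E\tr(\Q_\rho G_\rho)\to0.
\end{equation*}
Together with \eqref{balance} and \eqref{as}, this proves \eqref{equiv}.

Suppose that the integral in \eqref{equiv} converges for all $t$. Then the tight sequence $\E\mu_n$ has a single limit point $\mu$. Almost surely, $\psi_{\mu_n}(t)\to\psi_\mu(t)$ for all rational $t>0$. On this event, every vague limit point of $\mu_n$ has the Stieltjes transform of $\mu$, so $\mu_n\to\mu$ weakly. The converse is immediate from \eqref{equiv}.
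\end{proof}

\subsection{The stable population matrices}

We turn to a fixed stationary sequence. Let $\xi_n(i)=a(i)/b_n$ and $v=(\xi_n(1),\ldots,\xi_n(r))^T$. For $r\times r$ matrices $A\ge0$, put
\begin{equation*}
\Phi_n(A):=n\E\big(1-e^{-v^TAv}\big),\qquad\Phi(A):=-\log\E e^{-\tr(A\T_r)}.
\end{equation*}

\begin{lemma}
Assume (C1).
\begin{enumerate}
\item For each $r$, we have $\Phi_n\to\Phi$ uniformly on bounded sets. There is a $\gamma\in(0,1]$, independent of $r$, such that $\Phi(uA)=u^\gamma\Phi(A)$ for $u\ge0$.
\item Condition \eqref{logint} holds.
\item The measures $\nu_r$ converge weakly to a probability measure $\nu$, and for $u>0$,
\begin{equation*}
\int\log(1+u\lambda)\,\nu(d\lambda)=\inf_r\frac1r\E\log\det(I+u\T_r).
\end{equation*}
\end{enumerate}
\label{scaling}
\end{lemma}

\begin{proof}
(1) The Laplace transform of the $r\times r$ corner of $\W_n$ is $(1-\Phi_n(A)/n)^n$. By (C1), it converges to the positive continuous function $e^{-\Phi(A)}$, uniformly on bounded sets. This gives the first claim.

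Take $r=1$, and let $H(u)=\E(1-e^{-ua(0)^2})$. Then $nH(u/b_n^2)\to\Phi(u)\in(0,\infty)$ for all $u>0$, and in particular $b_n\to\infty$. A monotone function with this property is regularly varying at $0$, and $\Phi(u)=\Phi(1)u^\gamma$, where $\gamma$ is the index \cite[Section 1.10]{BGT87}. As $\Phi$ is concave with $\Phi(0+)=0$, we have $\gamma\in(0,1]$. It follows that $b_{\lfloor\theta n\rfloor}^2/b_n^2\to\theta^{1/\gamma}$ for all $\theta>0$. For general $r$, we pass to the limit in
\begin{equation*}
\Phi_{\lfloor\theta n\rfloor}(A)=\frac{\lfloor\theta n\rfloor}n\,\Phi_n\big(b_n^2b_{\lfloor\theta n\rfloor}^{-2}A\big)
\end{equation*}
and obtain $\Phi(A)=\theta\,\Phi(\theta^{-1/\gamma}A)$.

(2) Potter's bounds \cite[Theorem 1.5.6]{BGT87} for $u\le1$, and concavity for $u\ge1$, give $nH(u/b_n^2)\le C(u^{\gamma/2}+u)$ for large $n$. By \eqref{frullani}, the same bound holds for $n\E\log(1+u\xi_n(0)^2)$, with another constant.

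(3) Let $d_r(u)=\E\log\det(I+u\T_r)$. By stationarity and Fischer's inequality, $d_{r+r'}\le d_r+d_{r'}$. Hence $d_r(u)/r=\int\log(1+u\lambda)\nu_r(d\lambda)$ converges to its infimum, and it is at most $d_1(u)$. By (1), $\T_1$ is a multiple of $\sigma$ in law. So $d_1(u)$ is finite and tends to $0$ as $u\downarrow0$. For $u'<u$, we have
\begin{equation*}
\int\big(\log(1+u\lambda)-\log(u/u')\big)_+\,\nu_r(d\lambda)\le d_1(u').
\end{equation*}
Thus $(\nu_r)$ is tight and $\log(1+u\lambda)$ is uniformly integrable. Every limit point $\nu$ therefore satisfies the stated formula. Differentiation in $u$ shows that this formula determines $\psi_\nu$, and hence $\nu$.
\end{proof}

\subsection{The scalar equation}

The function $\chi$ is continuous and increases strictly from $0$ to $1$. The right-hand side of \eqref{scalar} is continuous, nonnegative and nonincreasing in $s$, and it tends to $0$ as $s\to\infty$. So \eqref{scalar} has a unique solution $s(t,\nu)$ for any probability measure $\nu$ on $[0,\infty)$. The difference of the two sides is strictly increasing in $s$ and weakly continuous in $\nu$. Hence $s(t,\nu)$ is weakly continuous in $\nu$ as well.

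\begin{proof}[Proof of Theorem~\ref{main}]
Fix $t$ and $r$, and let $\rho_n^{(r)}$ solve \eqref{fix} for $\Lambda_n=\Lambda_{n,r}$. Consider a subsequence along which $\rho_n^{(r)}$ converges to some $\rho$ on $[0,\infty]$, and put
\begin{equation*}
c:=\Big(\int(1+s)^{-\gamma}\rho(ds)\Big)^{1/\gamma}.
\end{equation*}
The matrix $\Q_{\rho_n^{(r)}}$ has $K$ identically distributed diagonal blocks and vanishes elsewhere. Let $Q_n$ be the first block. By Lemma~\ref{scaling}, for $A\ge0$,
\begin{equation*}
\E e^{-\tr(AQ_n)}=\exp\Big(-\int\Phi_n\Big(\frac A{1+s}\Big)\rho_n^{(r)}(ds)\Big)\to e^{-c^\gamma\Phi(A)}=e^{-\Phi(cA)}.
\end{equation*}
So $Q_n$ converges in law to $c\T_r$. Equation \eqref{fix} reads
\begin{equation*}
\int e^{-us}\rho_n^{(r)}(ds)=\exp\Big(-\frac Kn\E\Phi_n\big(u(Q_n+tI)^{-1}\big)\Big).
\end{equation*}
Since $K/n\to y/r$, the right-hand side tends to $\exp(-(s_*u)^\gamma)$, where
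\begin{equation*}
s_*^\gamma=\frac yr\,\E\Phi\big((c\T_r+tI)^{-1}\big)<\infty.
\end{equation*}
Therefore $\rho$ is the law of $s_*\sigma$, and $c=c(s_*)$. Passing to the limit in \eqref{balance} gives
\begin{equation*}
\chi(s_*)=y\int\frac{c(s_*)\lambda}{c(s_*)\lambda+t}\,\nu_r(d\lambda).
\end{equation*}
Thus $s_*=s(t,\nu_r)$, regardless of the subsequence. As $\nu_r\to\nu$, we conclude that
\begin{equation}
\lim_{r\to\infty}\lim_{n\to\infty}\int\frac s{1+s}\,\rho_n^{(r)}(ds)=\chi(s(t,\nu)).
\label{double}
\end{equation}

Now let $r_n\to\infty$ so slowly that the limit in \eqref{double} is attained along $r=r_n$, and that $\sum_{L\in\N}2^{-L}\Delta_n(\Lambda_{n,r_n},L)\to0$. This is possible by (C2). Then $\Lambda_{n,r_n}$ satisfies (B2), and it satisfies (B1) by \eqref{logint}. Theorem~\ref{general} gives $\psi_{\mu_n}(t)\to\chi(s(t,\nu))/y$ almost surely. Since $t$ was arbitrary and $\E\mu_n$ is tight, weak convergence follows as at the end of the proof of Theorem~\ref{general}.
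\end{proof}

\begin{proof}[Proof of Theorem~\ref{linear}]
Let $e_1,\ldots,e_m$ be the standard basis, and let
\begin{equation*}
\Lambda_n=\sum_{k=1}^m\P\big(b_n^{-1}Z\,\Gamma_me_k\in\cdot\,\big).
\end{equation*}
This is the image under $\Gamma_m$ of the block measure of Section~\ref{iid} with $r=1$. Conditions (B1) and (B2) hold there, and they are preserved by linear maps of bounded norm. Moreover, $\Phi_n(u)=n\E(1-e^{-uZ^2/b_n^2})$ tends to $u^\gamma$ uniformly on bounded sets.

Fix $t$, write $\rho_n=\rho_{n,t}$, and let $g_k=e_k^T\Gamma_m^TG_{\rho_n}\Gamma_me_k$. These variables are uniformly bounded, so \eqref{fix} gives
\begin{equation*}
-\log w_{\rho_n}(u)=\frac1n\sum_{k=1}^m\E\Phi_n(ug_k)=u^\gamma\,\frac1n\sum_{k=1}^m\E g_k^\gamma+o(1).
\end{equation*}
Every subsequence thus has a further subsequence along which $\rho_n$ converges to the law of $s_*\sigma$, for some $s_*<\infty$.

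The matrix $\Q_{\rho_n}$ is distributed like $\Gamma_m\diag(d_1,\ldots,d_m)\Gamma_m^T$, where the $d_k$ are i.i.d.\ with
\begin{equation*}
\E e^{-ud_k}=\exp\Big(-\int\Phi_n\Big(\frac u{1+s}\Big)\rho_n(ds)\Big)\to e^{-(c(s_*)u)^\gamma}.
\end{equation*}
We can choose i.i.d.\ pairs $(d_k,\sigma_k)$ such that $d_1-c(s_*)\sigma_1\to0$ in probability. For every $\eps>0$, the matrix $\diag(d_k-c(s_*)\sigma_k)$ is then the sum of a matrix of norm at most $\eps$ and a matrix of expected rank $o(m)$. By Weyl's inequalities,
\begin{equation*}
\frac1m\E\tr(\Q_{\rho_n}G_{\rho_n})\to\int\frac{c(s_*)\lambda}{c(s_*)\lambda+t}\,\nu(d\lambda).
\end{equation*}
Now \eqref{balance} shows that $s_*=s(t,\nu)$. Hence the integral in \eqref{equiv} tends to $\chi(s(t,\nu))$ along the whole sequence, and Theorem~\ref{general} gives the assertion.
\end{proof}

\end{document}
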